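# A short proof of local convergence of alternating schemes for convex problems in the TT format

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rohwedder and Uschmajew proved that the alternating linear scheme (ALS) for a strictly convex $C^2$ functional in the tensor train (TT) format converges locally linearly. Their assumptions are that the solution has full TT rank and that the Hessian in the parameters degenerates only along rescalings of the components. We give a short, self-contained proof of this theorem, with the same rate. The error is measured by the value of the functional, which rescalings do not change, and an explicit formula for the TT components makes this value comparable to the squared error of the tensor. Neither the manifold structure of the format nor the theory of semidefinite Gauss-Seidel iterations is needed.

**Key words.** ALS, local convergence, nonlinear Gauss-Seidel, orthogonal projections, tensor train

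**AMS subject classifications.** 15A69, 65K10, 90C06

## 1. Introduction

Optimization problems for tensors in $\mathbb R^{n_1\times\cdots\times n_d}$ have a number of unknowns that is exponential in $d$. The TT format [10] replaces such a tensor by $d$ components of order three, and the alternating linear scheme [2] minimizes over one component at a time. The components of a given tensor can be rescaled in many ways. Minimizers in the parameter space are therefore not isolated, and the classical local theory of the nonlinear Gauss-Seidel method [7] does not apply directly.

Rohwedder and Uschmajew [13] proved local linear convergence at minimizers of full TT rank, assuming that rescalings account for the whole null space of the Hessian. They identify the derivative of a sweep with a block Gauss-Seidel matrix and invoke the theory of semidefinite systems [3, 5]. They then remove the null space by a normalization operator, and pass to tensors by the theorem that the parametrization is a submersion onto an embedded manifold. That theorem is proved by Uschmajew and Vandereycken [14], who also treat hierarchical tensors.

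The shortest later treatment known to us is by Oseledets, Rakhuba and Uschmajew [9]. It includes overrelaxation and gives the rate as a spectral radius. It relies on the quotient manifold structure of the format and on the convergence of semidefinite SOR on an invariant complement of the null space. The same authors give a formulation by moving subspaces in [8].

The purpose of this note is to prove the theorem of [13] without these tools. We show that a sweep reduces the gap between the current and the optimal value of the functional. Since the gap does not depend on the representation, it can be estimated in any convenient one. We write down a representation in which the estimate follows from Taylor's formula. Beyond that, the proof uses linear algebra and one application of the implicit function theorem.

The individual devices have precedents. Our formula (2.3) is the TT cross formula [11], in the version with general sketching matrices from [4]. A comparison of component errors with tensor errors, for left orthogonal representations, appears in [12]. Viewing Gauss-Seidel steps as orthogonal projections is standard in subspace correction [15, 8], and the norm argument in Lemma 3.1 is the classical one for products of projections [1]. Function values are a common error measure for descent methods. For matrix ALS they are used in [6], where a rate is obtained by comparison with a gradient step. Our contribution is to combine these devices into a complete proof that keeps the rate of [13].

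Section 2 fixes the notation and gives the formula for the components. Section 3 contains the convergence theorem (Theorem 3.2), followed by its consequences for the spectral rate, the algorithm of [2] and overrelaxation.

## 2. The TT format

**2.1. Decomposition and unfoldings.** Fix $d\ge2$ and positive integers $\mathbf r=(r_1,\dots,r_{d-1})$, and put $r_0=r_d=1$. An element $\mathbf U=(\mathbf U_1,\dots,\mathbf U_d)$ of
$$\overline{\mathcal U}=\prod_{i=1}^d\mathbb R^{r_{i-1}\times n_i\times r_i}$$
consists of $r_{i-1}\times r_i$ matrices $U_i(x)$, $1\le x\le n_i$. It represents the tensor
$$\tau(\mathbf U)(x_1,\dots,x_d)=U_1(x_1)\cdots U_d(x_d).$$
We write $\mathcal T_{\le\mathbf r}=\tau(\overline{\mathcal U})$. The symbol $\|\cdot\|$ denotes arbitrary fixed norms on $\overline{\mathcal U}$ and on the tensor space.

Let $\mathbf U^{\le i}$ be the matrix with rows $U_1(x_1)\cdots U_i(x_i)$, and $\mathbf U^{\ge i}$ the matrix with columns $U_i(x_i)\cdots U_d(x_d)$. Set $\mathbf U^{\le0}=\mathbf U^{\ge d+1}=1$. For a tensor $\mathbf X$, let $\mathbf X^{(i)}$ be its unfolding with row index $(x_1,\dots,x_i)$ and column index $(x_{i+1},\dots,x_d)$. Let $\mathbf X^{(i)}(x)$ be the submatrix of rows with $x_i=x$. For $\mathbf X=\tau(\mathbf U)$ the definitions give
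$$\mathbf X^{(i)}=\mathbf U^{\le i}\mathbf U^{\ge i+1},\qquad \mathbf X^{(i)}(x)=\mathbf U^{\le i-1}\,U_i(x)\,\mathbf U^{\ge i+1}.\tag{2.1}$$

Let $\mathcal U$ be the open set of those $\mathbf U$ for which $\tau(\mathbf U)$ has *full TT rank*, that is, its $i$-th unfolding has rank $r_i$ for $1\le i<d$. By (2.1), this means that $\mathbf U^{\le i}$ and $\mathbf U^{\ge i+1}$ have rank $r_i$.

**2.2. Equivalent representations.** Let $\mathsf A=(A_1,\dots,A_{d-1})$ with $A_i\in GL(r_i)$, and put $A_0=A_d=1$. The *rescaling* $\theta_{\mathsf A}$ is the linear map on $\overline{\mathcal U}$ given by
$$U_i(x)\mapsto A_{i-1}^{-1}U_i(x)A_i .$$
It satisfies $\tau\circ\theta_{\mathsf A}=\tau$. The rescalings of $\mathbf U$ form its *orbit* $\mathcal M_{\mathbf U}$.

From now on fix $\mathbf U^*\in\mathcal U$ and $\mathbf X^*=\tau(\mathbf U^*)$. The velocities at $t=0$ of the curves $t\mapsto\theta_{\mathsf I+t\mathsf C}(\mathbf U^*)$ form the tangent space of the orbit,
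$$K=\big\{(\mathbf U_i^*C_i-C_{i-1}\mathbf U_i^*)_{i=1}^d \;\big|\; C_i\in\mathbb R^{r_i\times r_i},\ C_0=C_d=0\big\},\tag{2.2}$$
where products are taken slicewise. If a differentiable map is constant on $\mathcal M_{\mathbf U^*}$ near $\mathbf U^*$, then its derivative at $\mathbf U^*$ vanishes on $K$.

**2.3. An explicit choice of components.** Near $\mathbf X^*$, components can be read off from the tensor.

**Lemma 2.1.** *There are an open neighborhood $\mathcal D$ of $\mathbf X^*$ in $\mathbb R^{n_1\times\cdots\times n_d}$ and a smooth map $\sigma\colon\mathcal D\to\overline{\mathcal U}$ such that $\sigma(\mathbf X^*)=\mathbf U^*$, and $\sigma(\tau(\mathbf U))\in\mathcal M_{\mathbf U}$ whenever $\tau(\mathbf U)\in\mathcal D$.*

*Proof.* For $1\le i<d$ choose a left inverse $Y_i$ of $(\mathbf U^*)^{\le i}$ and a right inverse $Z_i$ of $(\mathbf U^*)^{\ge i+1}$, and put $G_i(\mathbf X)=Y_i\mathbf X^{(i)}Z_i$. Set $Y_0=Z_d=G_d=1$. On the open set $\mathcal D$ where all $G_i(\mathbf X)$ are invertible, define
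$$\sigma(\mathbf X)_i(x)=Y_{i-1}\,\mathbf X^{(i)}(x)\,Z_i\,G_i(\mathbf X)^{-1}.\tag{2.3}$$
For $\mathbf X=\tau(\mathbf U)$ consider the square matrices $A_i=Y_i\mathbf U^{\le i}$ and $B_i=\mathbf U^{\ge i+1}Z_i$, with $A_0=A_d=B_d=1$. By (2.1), $G_i(\mathbf X)=A_iB_i$. So if $\mathbf X\in\mathcal D$, both factors are invertible and
$$\sigma(\mathbf X)_i(x)=A_{i-1}U_i(x)B_i(A_iB_i)^{-1}=A_{i-1}U_i(x)A_i^{-1}.$$
This is a rescaling of $\mathbf U$. For $\mathbf U=\mathbf U^*$ all $A_i$ and $B_i$ are identities, so $\mathbf X^*\in\mathcal D$ and $\sigma(\mathbf X^*)=\mathbf U^*$. ∎

One of the statements in [13] concerns a *local normalization operator* at $\mathbf U^*$. This is a smooth map $R$, defined near $\mathbf U^*$, such that
$$R(\mathbf U^*)=\mathbf U^*,\qquad R(\mathbf U)\in\mathcal M_{\mathbf U},\qquad R\circ R=R,$$
and $R$ is constant on $\mathcal M_{\mathbf U^*}$ near $\mathbf U^*$. By Lemma 2.1, $\sigma\circ\tau$ is an example.

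## 3. Local convergence of the alternating scheme

**3.1. Sweeps and rescaling.** Let $J\colon\mathbb R^{n_1\times\cdots\times n_d}\to\mathbb R$ be convex and $C^2$, and let $j=J\circ\tau$. The *micro-step* $S_i$ replaces $\mathbf U_i$ by the minimizer of $j$ over the $i$-th component. It is defined wherever this minimizer exists and is unique. Fix a list $(i_1,\dots,i_m)$ in which each of $1,\dots,d$ occurs, and call
$$S=S_{i_m}\circ\cdots\circ S_{i_1}$$
a *sweep*. By *ALS* we mean the repetition of this sweep, with an arbitrary rescaling allowed after each micro-step. Algorithm 1 of [13] uses the list $(1,\dots,d)$.

A rescaling preserves $j$ and acts on each component separately by a linear bijection. It therefore carries minimizers over one component to minimizers over that component. Thus $S_i\circ\theta_{\mathsf A}=\theta_{\mathsf A}\circ S_i$, and both sides have the same domain (cf. [9]). Consequently, the ALS iterates $\mathbf U^{(n)}$ and $\mathbf X^{(n)}=\tau(\mathbf U^{(n)})$ satisfy
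$$\mathbf X^{(n+1)}=\tau(S(\mathbf U))\quad\text{for every }\mathbf U\in\mathcal M_{\mathbf U^{(n)}},\tag{3.1}$$
and the sweep can be carried out as soon as $S$ is defined at one such $\mathbf U$.

**3.2. Main assumption and convergence theorem.** The first two conditions below hold at every local minimizer of $j$. The third is the hypothesis of [13].

**Main assumption.** *At $\mathbf U^*\in\mathcal U$,*
$$j'(\mathbf U^*)=0,\qquad j''(\mathbf U^*)\text{ is positive semidefinite},\qquad\ker j''(\mathbf U^*)=K.\tag{MA}$$

Given the first two conditions, the third can also be written as $\dim\ker j''(\mathbf U^*)=\sum_{i=1}^{d-1}r_i^2$. Indeed, $K$ lies in the kernel because $j$ is constant along the curves defining $K$. And $K$ has this dimension, because a zero vector in (2.2) gives successively $(\mathbf U^*)^{\le i}C_i=0$, hence $C_i=0$, for $i=1,\dots,d-1$.

Let $|\mathbf H|_E=(j''(\mathbf U^*)[\mathbf H,\mathbf H])^{1/2}$ be the energy seminorm, and let $\perp$ denote orthogonality with respect to $j''(\mathbf U^*)$. By (MA), $|\cdot|_E$ is a norm on $\overline{\mathcal U}/K$. Since $\tau'(\mathbf U^*)$ vanishes on $K$, there is a constant $c$ with
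$$\|\tau'(\mathbf U^*)\mathbf H\|\le c\,|\mathbf H|_E\quad\text{for all }\mathbf H\in\overline{\mathcal U}.\tag{3.2}$$

**Lemma 3.1.** *Under* (MA), *the maps $S_i$ and $S$ are defined and $C^1$ near $\mathbf U^*$, and they fix $\mathbf U^*$. The derivative $T=S'(\mathbf U^*)$ satisfies $|T\mathbf H|_E\le q|\mathbf H|_E$ for all $\mathbf H$, where*
$$q=|T|_E:=\max_{|\mathbf H|_E=1}|T\mathbf H|_E<1.$$

*Proof.* Let $V_i\subseteq\overline{\mathcal U}$ consist of the vectors that vanish outside the $i$-th component. For $\mathbf H\in V_i$, the tensor $\tau'(\mathbf U^*)\mathbf H$ has the slices $(\mathbf U^*)^{\le i-1}H_i(x)(\mathbf U^*)^{\ge i+1}$, so it vanishes only if $\mathbf H=0$. By (3.2), $j''(\mathbf U^*)$ is positive definite on $V_i$.

The implicit function theorem now gives a $C^1$ solution $\mathbf U\mapsto\mathbf V$, with $\mathbf U^*\mapsto\mathbf U^*$, of
$$\mathbf U-\mathbf V\in V_i,\qquad j'(\mathbf V)|_{V_i}=0 .$$
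For $\mathbf U$ near $\mathbf U^*$, the point $\mathbf V$ is a nondegenerate critical point of the convex function $j|_{\mathbf U+V_i}$, hence its unique minimizer. So $\mathbf V=S_i(\mathbf U)$. Differentiating the two conditions, we find for $T_i=S_i'(\mathbf U^*)$ that
$$\mathbf H-T_i\mathbf H\in V_i,\qquad T_i\mathbf H\perp V_i.\tag{3.3}$$
By Pythagoras,
$$|T_i\mathbf H|_E^2=|\mathbf H|_E^2-|\mathbf H-T_i\mathbf H|_E^2 .\tag{3.4}$$
Hence either $|T_i\mathbf H|_E<|\mathbf H|_E$, or $T_i\mathbf H=\mathbf H$ and $\mathbf H\perp V_i$.

It follows that $T=T_{i_m}\cdots T_{i_1}$ does not increase the seminorm, and so acts on $\overline{\mathcal U}/K$. If $|T\mathbf H|_E=|\mathbf H|_E$, the second alternative holds for every factor. Then $\mathbf H\perp V_1+\dots+V_d=\overline{\mathcal U}$, that is, $|\mathbf H|_E=0$. Compactness of the unit sphere of $\overline{\mathcal U}/K$ gives $q<1$. ∎

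Part (i) of the following theorem contains Corollaries 3.8 and 3.9 of [13]. Part (ii) contains Theorem 3.7 of [13], from which the norm $\|\cdot\|_*$ is taken.

**Theorem 3.2.** *Let $J$ be convex and $C^2$, and let $\mathbf U^*\in\mathcal U$ satisfy* (MA). *Let $q=|S'(\mathbf U^*)|_E<1$ and $0<\epsilon<1-q$.*

(i) *There are a neighborhood $\mathcal X_\epsilon$ of $\mathbf X^*$ in $\mathcal T_{\le\mathbf r}$ and a constant $C$ with the following property. If $\mathbf X^{(0)}=\tau(\mathbf U^{(0)})\in\mathcal X_\epsilon$, then ALS with any rescalings is well defined, stays in $\mathcal U$, and satisfies for all $n$*
$$J(\mathbf X^{(n+1)})-J(\mathbf X^*)\le(q+\epsilon)^2\big(J(\mathbf X^{(n)})-J(\mathbf X^*)\big),$$
$$\|\mathbf X^{(n)}-\mathbf X^*\|+\operatorname{dist}(\mathbf U^*,\mathcal M_{\mathbf U^{(n)}})\le C(q+\epsilon)^n\|\mathbf X^{(0)}-\mathbf X^*\|.$$

(ii) *Let $R$ be any local normalization operator at $\mathbf U^*$. Then*
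$$\|\mathbf H\|_*=\|(I-R'(\mathbf U^*))\mathbf H\|+|\mathbf H|_E$$
*is a norm. For $\mathbf U^{(0)}$ close enough to $\mathbf U^*$, the iteration $\mathbf U^{(n+1)}=R(S(\mathbf U^{(n)}))$ is well defined and satisfies for all $n$*
$$\|\mathbf U^{(n+1)}-\mathbf U^*\|_*\le(q+\epsilon)\|\mathbf U^{(n)}-\mathbf U^*\|_* .$$

*Proof.* The gap $e(\mathbf U)=2(j(\mathbf U)-j(\mathbf U^*))$ is a continuous function of $\tau(\mathbf U)$. Taylor's formula and Lemma 3.1 give
$$e(\mathbf U^*+\mathbf H)=|\mathbf H|_E^2+o(\|\mathbf H\|^2),\qquad e(S(\mathbf U^*+\mathbf H))\le q^2|\mathbf H|_E^2+o(\|\mathbf H\|^2).\tag{3.5}$$

(i) Let $\mathbf X=\tau(\mathbf U)$ be close to $\mathbf X^*$. By Lemma 2.1 and (3.1), we may replace $\mathbf U$ by $\sigma(\mathbf X)=\mathbf U^*+\mathbf H$. Smoothness of $\sigma$ and (3.2) yield
$$\|\mathbf H\|=O(\|\mathbf X-\mathbf X^*\|),\qquad\|\mathbf X-\mathbf X^*\|\le c|\mathbf H|_E+o(\|\mathbf H\|),\qquad|\mathbf H|_E=O(\|\mathbf H\|).$$
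So $\|\mathbf H\|$, $\|\mathbf X-\mathbf X^*\|$ and $|\mathbf H|_E$ are bounded by constant multiples of one another. In particular, the remainders in (3.5) are $o(|\mathbf H|_E^2)$. Moreover, by Lemma 3.1, all micro-steps of the sweep stay within $O(\|\mathbf H\|)$ of $\mathbf U^*$.

Hence there are $\eta,\kappa>0$ such that, whenever $\|\mathbf X-\mathbf X^*\|<\eta$, the sweep is defined, stays in $\mathcal U$, and satisfies
$$\kappa^{-1}\|\mathbf X-\mathbf X^*\|^2\le e(\mathbf U)\le\kappa\|\mathbf X-\mathbf X^*\|^2,\tag{3.6}$$
$$e(S(\mathbf U))\le(q+\epsilon)^2e(\mathbf U),\qquad\|\tau(S(\mathbf U))-\mathbf X^*\|^2\le\kappa\,e(\mathbf U).\tag{3.7}$$
By (3.7), a sweep maps the neighborhood
$$\mathcal X_\epsilon=\{\tau(\mathbf U)\mid\|\tau(\mathbf U)-\mathbf X^*\|<\eta,\ \kappa\,e(\mathbf U)<\eta^2\}$$
into itself, and the first assertion follows. With (3.6) it gives
$$\|\mathbf X^{(n)}-\mathbf X^*\|\le\kappa(q+\epsilon)^n\|\mathbf X^{(0)}-\mathbf X^*\|.$$
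Finally, $\operatorname{dist}(\mathbf U^*,\mathcal M_{\mathbf U^{(n)}})\le\|\sigma(\mathbf X^{(n)})-\mathbf U^*\|=O(\|\mathbf X^{(n)}-\mathbf X^*\|)$.

(ii) The derivative $P=R'(\mathbf U^*)$ vanishes on $K$. If $\|\mathbf H\|_*=0$, then $\mathbf H\in K$ and $\mathbf H=P\mathbf H=0$. So $\|\cdot\|_*$ is a norm.

Write $R(S(\mathbf U^*+\mathbf H))=\mathbf U^*+\hat{\mathbf H}$, so that $\hat{\mathbf H}=O(\|\mathbf H\|)$. This point is fixed by $R$, whence $(I-P)\hat{\mathbf H}=o(\|\mathbf H\|)$. Since $R$ preserves $e$, (3.5) gives $|\hat{\mathbf H}|_E^2\le q^2|\mathbf H|_E^2+o(\|\mathbf H\|^2)$. Therefore
$$\|\hat{\mathbf H}\|_*\le q|\mathbf H|_E+o(\|\mathbf H\|)\le(q+\epsilon)\|\mathbf H\|_*$$
on a small $\|\cdot\|_*$-ball, which the iteration then never leaves. ∎

The constant $q$ in the first estimate of (i) cannot be lowered. If $\mathbf H$ attains the maximum in Lemma 3.1, then $e(S(\mathbf U^*+t\mathbf H))/e(\mathbf U^*+t\mathbf H)\to q^2$ as $t\to0$.

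**3.3. The spectral rate and the ALS from [2].** Because the list of micro-steps is arbitrary, Theorem 3.2 also yields the sharper asymptotic bound of [9].

**Corollary 3.3.** *In the situation of Theorem 3.2*(i), *let $\rho\le q$ be the spectral radius of $T$ on $\overline{\mathcal U}/K$. Then*
$$\limsup_{n\to\infty}\big(\|\mathbf X^{(n)}-\mathbf X^*\|+\operatorname{dist}(\mathbf U^*,\mathcal M_{\mathbf U^{(n)}})\big)^{1/n}\le\rho .\tag{3.8}$$

*Proof.* We know that $\mathbf X^{(n)}\to\mathbf X^*$. Apply Theorem 3.2(i) to the sweep $S^k$ with a small tolerance $\delta$, starting from $k$ consecutive, sufficiently late iterates. This bounds the left side by $(|T^k|_E+\delta)^{1/k}$. Let $\delta\to0$, and use $|T^k|_E^{1/k}\to\rho$ as $k\to\infty$. ∎

Theorem 3.10 of [13] is stated in terms of the symmetric list $(1,\dots,d,d,\dots,1)$. Both parts of Theorem 3.2 apply to this list, with the rate
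$$q_{\rm sym}=|T_{\rm sym}|_E<1,\qquad T_{\rm sym}=T_1\cdots T_dT_d\cdots T_1 .$$
The algorithm of [2] (Algorithm 2 in [13]) omits the repeated micro-steps and uses the list $(1,\dots,d,\dots,2)$. After each micro-step it moves the triangular factor of a QR decomposition into the next component. On $\mathcal U$ this factor is invertible, so the move is a rescaling.

**Corollary 3.4.** *Under the assumptions of Theorem 3.2, the algorithm of* [2] *converges locally, and* (3.8) *holds for it with $\rho\le q_{\rm sym}$.*

*Proof.* Here $T=T_2\cdots T_d\cdots T_1$. From $S_i\circ S_i=S_i$ we get $T_i^2=T_i$, so $T_{\rm sym}=T_1T$ and $TT_1=T$. Thus $T^{k+1}=T\,T_{\rm sym}^k$, which gives $\rho\le q_{\rm sym}$. ∎

**3.4. Overrelaxation.** Theorem 3.2 and Corollary 3.3 remain true if every $S_i$ is replaced by $(1-\omega)\,\mathrm{id}+\omega S_i$ with $0<\omega<2$, as in [9]. The numbers $q$ and $\rho$ then refer to the relaxed sweep. The relaxed steps commute with the linear maps $\theta_{\mathsf A}$, and by (3.3) the identity (3.4) becomes
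$$|(1-\omega)\mathbf H+\omega T_i\mathbf H|_E^2=|\mathbf H|_E^2-\omega(2-\omega)\,|\mathbf H-T_i\mathbf H|_E^2 .$$
This gives the same two alternatives as in Lemma 3.1, and the remaining arguments are unchanged.

## 4. Conclusions and perspectives

Under (MA), local linear convergence of ALS at a solution of full TT rank follows from two facts. To first order, a sweep is a product of orthogonal projections that contracts the energy seminorm. In the representation (2.3), that seminorm controls the whole error. Since the value of the functional is the same in every representation, the resulting estimate holds for all rescalings.

The structure of the TT format entered only through multilinearity, the componentwise action of rescalings, the injectivity of $\tau'(\mathbf U^*)$ on each $V_i$, and Lemma 2.1. These are the properties to check for other tensor formats. The argument does not address when (MA) holds; for that question see [13, Section 4].
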